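\documentclass[runningheads,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HS}{\mathcal{S}}

\begin{document}

\title{Tight Conditional Lower Bounds for Control of Condorcet Voting by Deleting Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Conditional Lower Bounds for Control of Condorcet Voting}
\institute{}
\maketitle

\begin{abstract}
Berghammer and Schnoor proved that it is NP-hard to make a given alternative uncovered by deleting a minimum number of voters. We determine how well, and how fast, this number can be approximated. For $n$ voters, exhaustive search achieves the ratio $n/c$ in polynomial time for every constant $c$. We show that no polynomial-time algorithm achieves $n/g(n)$ for a computable, nondecreasing and unbounded $g$, unless $\mathrm{FPT}=\mathrm{W}[2]$. Under the Strong Exponential Time Hypothesis, exhaustive search has the optimal exponent for every constant ratio; in particular, even ratio $2$ requires time $2^{(1-o(1))n}$. Under the same hypothesis, for every fixed $k\ge2$, the exponent $k$ is optimal for deciding whether $k$ deletions suffice, even if the only other possibility is that all voters must be deleted. These lower bounds hold for group-separable preferences. With one further deletion in the last bound, they extend to every Condorcet-consistent rule that elects only undominated alternatives when the dominance relation is transitive.
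\end{abstract}

\section{Introduction}\label{Sec1}

Whoever decides which ballots are counted may be able to decide who wins. Since the work of Bartholdi, Tovey and Trick \cite{BTT}, Computational Social Choice has regarded the computational difficulty of such \emph{control} as a protection. NP-hardness alone, however, leaves the coordinator of an election two ways out:
\begin{itemize}
\item The coordinator may accept an \emph{approximate solution}, which excludes more voters than necessary.
\item The coordinator may use an \emph{exponential algorithm} that is much faster than trying all sets of voters.
\end{itemize}
Berghammer and Schnoor \cite{BS} proved that constructive control by deleting voters is NP-hard if the winners are the alternatives in the upward uncovered set. They also solved instances of this problem by means of binary decision diagrams, and integer programming was later applied to related control problems \cite{PBN}. Their reduction from an exact cover problem does not provide an approximation gap or a tight bound on the running time.

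More is known if only Condorcet winners win. Then the problem is NP-hard \cite{BTT,FHHR} and W[2]-hard in the number of deleted voters \cite{BGN}. Strong inapproximability results are due to Caragiannis et al.\ \cite{CCF}, in terms of Young scores, and to Bui et al.\ \cite{BCLN}, who show that it is hard even to find some successful deletion. These results do not apply to the uncovered set, which an alternative can also enter through ties and cycles. Faliszewski, Karpov and Obraztsova \cite{FKO} showed that several election problems stay NP-hard for group-separable preferences, and we take the use of caterpillar elections from their work. For certain sequential voting rules, Yang \cite{Yang1,Yang2} proved that brute-force control algorithms are essentially optimal under exponential time hypotheses.

In this paper we close both ways out for the uncovered set, in the worst case and under standard assumptions. Let $n$ be the number of voters, $m$ the number of alternatives and $H$ the binary entropy function. Up to factors polynomial in $m$ and $\log n$ in the first row, and in $m$ and $n$ in the other rows, exhaustive search gives the following running times.
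\begin{center}
\begin{tabular}{l@{\qquad}l}
approximation ratio & running time\\ \hline
$n/(k+1)$, for a constant $k\ge2$ & $n^k$\\
a constant $r>2$ & $2^{H(1/r)n}$\\
a constant $r$ with $1\le r\le2$ & $2^n$
\end{tabular}
\end{center}
Our main theorem (Theorem~\ref{Main}) shows that none of these exponents can be lowered under the Strong Exponential Time Hypothesis (SETH). It also excludes polynomial-time algorithms with ratio $n^{1-\varepsilon}$, unless $\mathrm{P}=\mathrm{NP}$, and with ratio $n/g(n)$ for any computable, nondecreasing and unbounded $g$, unless $\mathrm{FPT}=\mathrm{W}[2]$. Hence the trivial linear ratio is the best possible one. The lower bounds also hold for the Condorcet, Copeland, maximin, Kemeny and Schwartz rules, with $n/(k+2)$ as the ratio in the first row. To our knowledge, the SETH bounds are new even for Condorcet winners. Finally, we obtain the same two inapproximability bounds for destructive control of the upward uncovered set, with unrestricted preferences.

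All of these results come from one reduction. In its positive instances the preferred alternative becomes a Condorcet winner within the budget. In its negative instances that alternative is covered as long as any voter remains. The reduction adds only few voters to the objects that encode the given problem, which is the reason why the exponents are tight.

\section{Preliminaries}\label{Sec2}

An \emph{election} consists of a set $N$ of $n\ge1$ voters, a set $A$ of $m$ alternatives and a linear strict order $>_i$ on $A$ for every $i\in N$. For $X\subseteq N$, the \emph{dominance relation} $C^X$ relates $a$ to $b$ iff more voters of $X$ prefer $a$ to $b$ than $b$ to $a$. We then say that $a$ \emph{dominates} $b$ in $X$. A \emph{Condorcet winner} dominates all other alternatives.

Suppose that $a$ dominates $b$. Then $a$ covers $b$ \emph{upward} if every alternative that dominates $a$ also dominates $b$. It covers $b$ \emph{downward} if it dominates every alternative that $b$ dominates, and \emph{bidirectionally} if both conditions hold (see \cite{Dug}). The alternatives that are not covered form the respective \emph{uncovered set}. If the dominance relation is transitive, then it coincides with all three covering relations, so that an alternative is uncovered iff it is undominated.

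\begin{Definition}\label{DefAdm}
A voting rule is \emph{admissible} if, in every election with a transitive dominance relation, all winners are undominated and the Condorcet winner wins if there is one.
\end{Definition}

\noindent
The three uncovered sets are admissible, as is the rule that elects only Condorcet winners. Further examples come from the following facts about transitive dominance relations. The Schwartz set is the set of undominated alternatives. An alternative has more victories and fewer defeats than any alternative it dominates (Copeland). Undominated alternatives exist and are the only ones with at least $n/2$ votes in each comparison (maximin). The optimal Kemeny rankings are the linear extensions of the dominance relation. Admissibility is also preserved if we count only unique winners as winners.

Given a rule, an election and $a^*\in A$, a \emph{solution} of the control problem is a set $Y\subseteq N$ such that $a^*$ wins if only $N\setminus Y$ votes. The set $Y=N$ always counts as a solution. For uncovered sets this agrees with the definition, since nothing is covered if nobody votes. We write $\opt$ for the least size of a solution. An algorithm has \emph{ratio} $r$ if it always returns a solution of size at most $r\cdot\opt$.

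Condorcet consistency alone does not make this problem hard. Consider the rule that elects the Condorcet winner if there is one, and all alternatives otherwise. If $c\ne a^*$ is the Condorcet winner, then $\opt$ is the smallest lead of $c$ over another alternative. Indeed, fewer deletions do not affect the victory of $c$, and that many deletions can produce a tie while $c$ stays undominated.

Running times refer to deterministic random access machines. SETH \cite{IP} states that for every $\theta<1$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\theta\nu})$. For FPT and W[2] we refer to \cite{CFK}.

\section{A Set-theoretic Model of Condorcet Voting}\label{Sec3}

We work with elections that are described by a list of sets of voters.

\begin{Definition}\label{DefCat}
The \emph{caterpillar election} of the sets $T_1,\dots,T_{m-1}\subseteq N$ has the alternatives $a^*=b_0,b_1,\dots,b_{m-1}$. The ranking of voter $i$ is built by starting with $b_0$ and adding $b_1,\dots,b_{m-1}$ one after the other. Alternative $b_j$ is put on top if $i\in T_j$, and at the bottom otherwise.
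\end{Definition}

\noindent
Such elections are group-separable in the sense of Inada \cite{Ina}; see \cite{FKO}. For $X,T\subseteq N$ we define the \emph{margin}
$$\mu_X(T)=|X\cap T|-|X\setminus T|.$$
The next lemma is a standard property of this domain.

\begin{Lemma}\label{LemCat}
In a caterpillar election, $C^X$ is transitive for every $X\subseteq N$. Alternative $a^*$ is undominated in $X$ iff $\mu_X(T_j)\le0$ for all $j$. It is the Condorcet winner in $X$ iff $\mu_X(T_j)<0$ for all $j$.
\end{Lemma}

\begin{proof}
For $l<j$ we have $b_j>_i b_l$ iff $i\in T_j$. Hence $b_j$ dominates all alternatives of smaller index, ties with all of them, or is dominated by all of them, according to the sign of $\mu_X(T_j)$. This proves the claims about $a^*$.

Now let $x$ dominate $y$ and let $y$ dominate $z$. The three alternatives are distinct. The one with the largest index compares in the same way with the other two, so it is not $y$. Whether it is $x$ or $z$, it follows that $x$ dominates $z$. \qed
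\end{proof}

\begin{Definition}\label{DefPos}
A caterpillar election is \emph{$k$-positive} if $a^*$ is the Condorcet winner in some non-empty $X\subseteq N$ with $|N\setminus X|\le k$. It is \emph{negative} if $a^*$ is dominated in every non-empty $X\subseteq N$.
\end{Definition}

\noindent
By Lemma~\ref{LemCat}, under every admissible rule we have $\opt\le k$ for a $k$-positive election and $\opt=n$ for a negative one. So an algorithm with a ratio below $n/k$ distinguishes these two kinds of elections.

\section{Control of Condorcet Voting by Deleting Voters}\label{Sec4}

We begin with the upper bounds.

\begin{Theorem}\label{Upper}
Let $r\ge1$ be a constant and $\alpha=\min\{1/2,1/r\}$. For every rule whose winners are computable in polynomial time, ratio $r$ is achievable in time $2^{H(\alpha)n}\poly(n,m)$. For the three uncovered sets and every constant $k\ge1$, time $n^k\poly(m,\log n)$ suffices to decide whether $\opt\le k$ and to achieve ratio $\max\{1,n/(k+1)\}$.
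\end{Theorem}

\begin{proof}
We test all sets $Y$ with $|Y|<n/r$ and return a smallest solution among them. If there is none, then $\opt\ge n/r$ and we return $N$. There are at most $2^{H(\alpha)n}$ sets to test. For the second claim we do the same with the sets of size at most $k$. Once all pairwise vote counts are known, each test takes time $\poly(m,\log n)$. \qed
\end{proof}

\noindent
For the lower bounds we introduce an intermediate problem.

\begin{Definition}\label{DefCell}
A \emph{cell system} consists of a finite non-empty set $V$, a partition of $V$ into \emph{cells}, and a family $\FF$ of non-empty \emph{forbidden} subsets of $V$. Each cell $P$ is partitioned into two \emph{halves} $P^+$ and $P^-$ and has an integer \emph{quota} $c_P$ with $1\le c_P\le\min\{|P^+|,|P^-|\}$. A \emph{selection} is a subset of $V$ that has exactly $c_P$ elements in each half of each cell $P$. The system is
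\begin{itemize}
\item \emph{solvable} if some selection contains no forbidden set, and
\item \emph{strongly unsolvable} if, for every selection and every cell $P$, the selection contains a forbidden set that is disjoint from $P$.
\end{itemize}
\end{Definition}

\noindent
The two halves of a cell may differ in size. The \emph{cost} of the system is $|V|-2\sum_Pc_P$, the number of elements that a selection omits. For $F\in\FF$, let $U_F$ be the union of the cells that meet $F$. The \emph{width} is the largest of the numbers $|P|$ and $|U_F|$.

The reason for asking for strong unsolvability is the following. If $a^*$ is the Condorcet winner in $X$, then it is still undominated after any one voter is added or removed. No reduction can therefore force the remaining voters to form an exact selection. We will force them to do so outside a single cell.

\begin{Theorem}\label{Transfer}
Suppose that we are given a cell system with $p$ cells and cost $\kappa$, and an integer $L\ge1$ such that the width is at most $2^L$. Then we can construct, in time $n\cdot\poly(p,|\FF|,\log n)$, a caterpillar election with
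$$n=|V|+2^{L+2}+1\qquad\text{and}\qquad m=O(p+|\FF|+L).$$
It is $\kappa$-positive if the system is solvable, and negative if the system is strongly unsolvable.
\end{Theorem}

\begin{proof}
We add two \emph{ladders} to the system. For $j\in\{1,2\}$, ladder $j$ consists of new cells $R_{j,0},\dots,R_{j,L}$, called \emph{rungs}, with the quotas $1,1,2,4,\dots,2^{L-1}$. Each half of a rung has exactly as many elements as the quota of the rung. Every integer from $0$ to $2^L$ is a sum of quotas of distinct rungs of ladder $j$. For $i\ge1$, the quota of $R_{j,i}$ is the sum of the quotas of $R_{j,0},\dots,R_{j,i-1}$.

The voters are the elements of $V$, the $2^{L+2}$ elements of the ladders and one further voter $w$, who belongs to no cell. In the rest of the proof the rungs count as cells. For a set $X$ of voters we put
$$\Delta_P=|X\cap P^+|-|X\cap P^-|,$$
and we put $\omega=1$ if $w\in X$ and $\omega=0$ otherwise.

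A \emph{test} is a pair $(S,S')$ of disjoint sets whose union $U$ is a union of cells. It contributes the two sets
$$T^+=S\cup\bigcup_{P\cap U=\emptyset}P^+\qquad\text{and}\qquad T^-=S\cup\bigcup_{P\cap U=\emptyset}P^-$$
to the list that defines the election. Their margins are
\begin{equation}\label{EqMargin}
\mu_X(T^\pm)=|X\cap S|-|X\cap S'|\pm\sum_{P\cap U=\emptyset}\Delta_P-\omega .
\end{equation}
Thus, both margins are at most $0$ iff
\begin{equation}\label{EqPass}
|X\cap S|-|X\cap S'|+\Bigl|\sum_{P\cap U=\emptyset}\Delta_P\Bigr|\le\omega .
\end{equation}
The list consists of the following four groups.
\begin{enumerate}
\item For each cell $P$ we use the tests $(P^+,P^-)$ and $(P^-,P^+)$.
\item For each $j\in\{1,2\}$ and each cell $P\ne R_{j,0}$ we choose a union $Q$ of rungs of ladder $j$ whose quotas sum to $c_P$. If $P=R_{j,i}$, we choose $Q=R_{j,0}\cup\dots\cup R_{j,i-1}$. We use the tests $(P,Q)$ and $(Q,P)$.
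\item For each $j\in\{1,2\}$ and each $F\in\FF$, let $\delta=|F|-1-\sum_{P\subseteq U_F}c_P$. The bound on the width gives $|\delta|\le2^L$, so we can choose a union $Q$ of rungs of ladder $j$ whose quotas sum to $|\delta|$. We use the test $(F,(U_F\setminus F)\cup Q)$ if $\delta\ge0$, and the test $(F\cup Q,U_F\setminus F)$ if $\delta<0$.
\item For each cell $P$ we put the sets $P^+\cup\{w\}$ and $P^-\cup\{w\}$ directly on the list.
\end{enumerate}
The bounds on $n$, $m$ and the running time are immediate. For a test $(S,S')$ of the third group we record the following identity. If $|X\cap P|=2c_P$ for all cells $P\subseteq U_F\cup Q$, then for either sign of $\delta$
\begin{equation}\label{EqForb}
|X\cap S|-|X\cap S'|=2|X\cap F|-2\sum_{P\subseteq U_F}c_P-2\delta=2\bigl(|X\cap F|-|F|+1\bigr).
\end{equation}
This number is $2$ if $F\subseteq X$, and at most $0$ otherwise.

First, assume that the system is solvable. Let $X$ consist of a selection that contains no forbidden set, both ladders and $w$. Then $|N\setminus X|=\kappa$, all $\Delta_P$ are $0$, and $\omega=1$. We have $|X\cap S|=|X\cap S'|$ for the tests of the first two groups, and $|X\cap S|\le|X\cap S'|$ for those of the third group by (\ref{EqForb}). So their margins are negative by (\ref{EqMargin}). Let $h$ be the sum of all quotas. A set of the fourth group contains $c_P+1\le h$ of the $2h+1$ voters of $X$, so its margin is negative as well. By Lemma~\ref{LemCat}, $a^*$ is the Condorcet winner in $X$.

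Now assume that the system is strongly unsolvable, and suppose that $a^*$ is undominated in a non-empty set $X$. Then (\ref{EqPass}) holds for all tests. We call a cell $P$ \emph{balanced} if $\Delta_P=0$, and we derive a contradiction in four steps.

\begin{description}
\item[At most one cell is unbalanced.]
Let $D=\sum_P\Delta_P$. The first group yields
$$|\Delta_P|+|D-\Delta_P|\le\omega\le1$$
for every cell $P$. If $\Delta_P\ne0$, this forces $w\in X$ and $\Delta_P=D\in\{-1,1\}$. All non-zero terms of the sum $D$ are therefore equal to $D$, and there is at most one of them. We fix a ladder $j$ all of whose rungs are balanced.

\item[There is $\lambda\in\{0,1\}$ such that all cells satisfy $\bigl||X\cap P|-2\lambda c_P\bigr|\le1$.]
Both halves of the balanced rung $R_{j,0}$ are singletons, so $|X\cap R_{j,0}|=2\lambda$ with $\lambda\in\{0,1\}$. The second group shows that $|X\cap P|$ and $|X\cap Q|$ differ by at most $1$ for each of its pairs $(P,Q)$. Balanced cells meet $X$ in an even number of voters. By induction on $i$, we get $|X\cap R_{j,i}|=2\lambda c_{R_{j,i}}$ for all $i$. Comparing any other cell with ladder $j$ now proves the claim. By parity, $X$ has exactly $\lambda c_P$ voters in each half of each balanced cell $P$.

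\item[The case $\lambda=0$ is impossible.]
Here $X$ misses all balanced cells. It has at most one voter $v$ in the unbalanced cell, if there is such a cell, and then $w\in X$ by the first step. Hence $X=\{w\}$ or $X=\{w,v\}$. In both cases $X$ is contained in a set of the fourth group, which then has a positive margin.

\item[The case $\lambda=1$ is impossible.]
Let $P_0$ be a cell of $V$ such that all other cells of $V$ are balanced. By changing $X\cap V$ only inside $P_0$ we obtain a selection. It contains a forbidden set $F$ that is disjoint from $P_0$, and so $F\subseteq X$. The test of the third group for $F$ and ladder $j$ involves only balanced cells. By (\ref{EqForb}), the left-hand side of (\ref{EqPass}) is at least $2$ for this test.
\end{description}
Consequently, $a^*$ is dominated in every non-empty $X$. \qed
\end{proof}

\section{Control Remains Hard if Approximate Solutions Suffice}\label{Sec5}

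It remains to produce cell systems from hard problems. Our first source is the following problem, which is NP-hard, and W[2]-hard with respect to $k$ (see \cite{CFK}).

\begin{Definition}
The problem \textsf{Hitting Set} is the following:
\begin{center}
\begin{tabular}{lp{10cm}}
Input: & A set $W$ with $|W|\ge2$, a family $\HS$ of non-empty subsets of $W$, and an integer $k$ with $1\le k\le|W|$.\\
Question: & Is there a set of at most $k$ elements of $W$ that meets every member of $\HS$?
\end{tabular}
\end{center}
\end{Definition}

\begin{Lemma}\label{LemHS}
An instance of \textsf{Hitting Set} can be transformed in polynomial time into a cell system with $2k$ cells, cost $2k$, $|\FF|\le2|\HS|$ and $|W|\le|V|\le4k|W|$. The system is solvable if the answer is yes, and strongly unsolvable otherwise.
\end{Lemma}

\begin{proof}
For $1\le i\le2k$, the cell $P_i$ has the half $P_i^+=W\times\{i\}$, a half $P_i^-$ of $|W|-1$ new elements, and the quota $|W|-1$. So a selection omits exactly one element $(x_i,i)$ of each cell. For each $S\in\HS$ we forbid $S\times\{1,\dots,k\}$ and $S\times\{k+1,\dots,2k\}$. A selection contains the first of these sets iff $\{x_1,\dots,x_k\}$ misses $S$, and the second iff $\{x_{k+1},\dots,x_{2k}\}$ misses $S$.

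If a hitting set of size at most $k$ exists, we list it twice, with repetitions if necessary, and obtain a selection without a forbidden subset. Otherwise, every selection contains a forbidden set within the first $k$ cells and another one within the last $k$ cells. Any given cell is disjoint from one of the two. \qed
\end{proof}

\noindent
Using two copies would spoil the exponents in a reduction from satisfiability. There we use parity checks instead, as in the simplest erasure code.

\begin{Lemma}\label{LemSAT}
Let $q,\ell\ge1$ be constants. Let a $q$-CNF formula $\varphi$ with $\nu$ variables and non-empty clauses be given, along with positive integers $t,\beta$ such that $\ell t\beta\ge\nu$. In time $\poly(|\varphi|,t,\beta)$ we can construct a $q\ell$-CNF formula $\psi$ with non-empty clauses, whose variables form $(\ell+1)t$ blocks of size $\beta$, with the following properties.
\begin{enumerate}
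\item If $\varphi$ is satisfiable, then so is $\psi$.
\item If $\varphi$ is unsatisfiable, then for every block $B$ each assignment falsifies a clause of $\psi$ that has no variable in $B$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $1\le i\le t$ and $0\le j\le\ell$, the block $B_{i,j}$ consists of the variables $x_{i,j,1},\dots,x_{i,j,\beta}$. We identify the variables of $\varphi$ with distinct variables $x_{i,j,l}$ with $j\ge1$. For a block $B$, let $\varphi_B$ arise from $\varphi$ by replacing each $x_{i,j,l}\in B$ with $\bigoplus_{j'\ne j}x_{i,j',l}$. Each clause of $\varphi$ turns into a condition on between $1$ and $q\ell$ variables, none of which is in $B$. We express it by at most $2^{q\ell}$ clauses, one for each assignment to these variables that violates it. Let $\psi$ be the conjunction of all $\varphi_B$.

A satisfying assignment of $\varphi$ can be extended such that $\bigoplus_{j=0}^{\ell}x_{i,j,l}=0$ for all $i$ and $l$. The extension satisfies every $\varphi_B$. If $\varphi$ is unsatisfiable, then so is every $\varphi_B$, since it is a substitution instance of $\varphi$. This gives the second property. \qed
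\end{proof}

\noindent
We now come to the main result. In its proof, the encoding of blocks of variables by single elements follows P\u{a}tra\c{s}cu and Williams \cite{PW}, and the encoding by subsets of fixed size follows Cygan et al.\ \cite{CDL}.

\begin{Theorem}\label{Main}
For every admissible rule, and in particular for the upward uncovered set, the following statements hold for constructive control by deleting voters. They hold already for caterpillar elections, and $\varepsilon>0$ is an arbitrary constant.
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio $n^{1-\varepsilon}$, even if $m\le n^\varepsilon$.
\item[(b)] Deciding whether $\opt\le k$ is $\mathrm{W}[2]$-hard with respect to $k$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, no polynomial-time algorithm has ratio $n/g(n)$ for a computable, nondecreasing and unbounded function $g\colon\mathbb{N}\to\mathbb{N}\setminus\{0\}$.
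\item[(c)] Let $r\ge1$ be a constant and $\alpha=\min\{1/2,1/r\}$. Under SETH, no algorithm with ratio $r$ runs in time $2^{(H(\alpha)-\varepsilon)n}\poly(n,m)$.
\item[(d)] Let $k\ge2$ be a constant integer. Under SETH, no algorithm with running time $n^{k-\varepsilon}\poly(m,\log n)$ distinguishes $\opt\le k+1$ from $\opt=n$. For the three uncovered sets, no such algorithm distinguishes $\opt\le k$ from $\opt=n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Throughout, we may assume that $\varepsilon$ is small.

\medskip\noindent
\emph{Parts (a) and (b).} Given an instance of \textsf{Hitting Set}, we put $\sigma=|W|+|\HS|$ and $L=\gamma\lceil\log_2\sigma\rceil$, where $\gamma\ge\max\{4,2/\varepsilon\}$ is a constant integer. The system of Lemma~\ref{LemHS} has width at most $4\sigma^2\le2^L$. So Theorem~\ref{Transfer} yields, in polynomial time, an election with $n\ge\sigma^\gamma$ and $m=O(\sigma)$. It satisfies $\opt\le2k$ if the answer is yes, and $\opt=n$ otherwise.

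For large $\sigma$, both $m$ and $2k$ are smaller than $\sigma^2\le n^\varepsilon$. An algorithm with ratio $n^{1-\varepsilon}$ then deletes fewer than $n$ voters iff the answer is yes. This proves (a).

The new parameter $2k$ depends only on $k$, which gives the W[2]-hardness in (b). Suppose that a polynomial-time algorithm has ratio $n/g(n)$. If $g(n)>2k$, then it decides the given instance as before. If $g(n)\le2k$, then $n$, and with it $|W|$, is bounded by a computable function of $k$, and we try all subsets of $W$. Thus, \textsf{Hitting Set} is in FPT.

\medskip\noindent
\emph{Part (c).} Suppose that such an algorithm exists, with $\varepsilon<H(\alpha)$. For a large constant $s$ and $d=\lceil\alpha s\rceil-1$ we have $1\le d<\alpha s$ and
$$\beta:=\Bigl\lfloor2\log_2\binom sd\Bigr\rfloor\ge2s\,\bigl(H(\alpha)-\varepsilon/2\bigr),$$
because $\frac1s\log_2\binom sd$ tends to $H(\alpha)$. Next we choose $\ell$ so large that
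$$\theta:=\Bigl(1+\frac1\ell\Bigr)\frac{H(\alpha)-\varepsilon}{H(\alpha)-\varepsilon/2}<1 .$$
Now let $q$ be arbitrary, and let $\varphi$ be a $q$-CNF formula with $\nu$ variables. We may assume that it has no empty or repeated clauses, so that $|\varphi|=\poly(\nu)$. Let $\psi$ be the formula of Lemma~\ref{LemSAT} for $t=\lceil\nu/(\ell\beta)\rceil$.

For each block we create a cell with two halves of size $s$ and with quota $s-d$. A \emph{pattern} of this cell is a subset with $s-d$ elements in each half. There are $\binom sd^2\ge2^\beta$ patterns, and we fix a surjection from the patterns to the assignments of the block. In this way each selection encodes an assignment of $\psi$, and each assignment is encoded by some selection.

Consider a clause of $\psi$ and choose one pattern for each block that has a variable in this clause. If the encoded values falsify the clause, we forbid the union of the chosen patterns. All patterns of a cell have the same size, so a selection contains this union iff it uses exactly these patterns in their cells. By Lemma~\ref{LemSAT}, the system is solvable if $\varphi$ is satisfiable, and strongly unsolvable otherwise.

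The system has $\poly(\nu)$ forbidden sets and width at most $2sq\ell$. Hence we can apply Theorem~\ref{Transfer} with a constant $L$. We get $m=\poly(\nu)$ and
$$n=2s(\ell+1)t+O(1)\le\Bigl(1+\frac1\ell\Bigr)\frac{\nu}{H(\alpha)-\varepsilon/2}+O(1).$$
The cost is $2d(\ell+1)t<\alpha|V|<n/r$. Therefore the assumed algorithm deletes fewer than $n$ voters iff $\varphi$ is satisfiable. This decides satisfiability in time $2^{\theta\nu}\poly(\nu)$. Since $\theta<1$ does not depend on $q$, SETH fails.

\medskip\noindent
\emph{Part (d).} Let $q$ and $\varphi$ be as before. This time we apply Lemma~\ref{LemSAT} with $\ell=k$, $t=1$ and $\beta=\lceil\nu/k\rceil$. For each of the $k+1$ blocks we create a cell with quota $2^\beta-1$. Its half $P^+$ consists of the $2^\beta$ assignments of the block, and its half $P^-$ of $2^\beta-1$ new elements. A selection omits one assignment of each block and thereby encodes an assignment of $\psi$. The cost is $k+1$.

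For each clause of $\psi$ we forbid the set of all block assignments that make one of its literals true. This set is non-empty and meets only cells whose blocks have a variable in the clause. A selection contains it iff the encoded assignment falsifies the clause. Again the system is solvable if $\varphi$ is satisfiable, and strongly unsolvable otherwise.

We apply Theorem~\ref{Transfer} with the least $L$ such that $2^L\ge|V|$. In time $2^{\nu/k}\poly(\nu)$ we obtain an election with $n=O(2^{\nu/k})$ and $m=\poly(\nu)$. If $\varphi$ is unsatisfiable, then $\opt=n$. If $\varphi$ is satisfiable, then all margins can be made negative by deleting at most $k+1$ voters, so $\opt\le k+1$. Keeping one of the deleted voters increases each margin by at most $1$. Hence at most $k$ deletions make $a^*$ undominated, and so $\opt\le k$ for the three uncovered sets.

In both cases, an algorithm as in (d) with $\varepsilon\le1$ decides satisfiability in time $2^{(1-\varepsilon/k)\nu}\poly(\nu)$ for every $q$. This contradicts SETH. \qed
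\end{proof}

\noindent
For the uncovered sets, parts (c) and (d) match Theorem~\ref{Upper}. In particular, under SETH the optimal exponent of $n$ is exactly $k$ for every ratio that is at least $n/(k+1)$ and smaller than $n/k$, where $k\ge2$.

We end this section with the destructive problem, which asks for a smallest set of voters whose deletion prevents a given alternative $z$ from winning. For Condorcet winners it is solvable in polynomial time \cite{HHR}. The elections in the next theorem are not restricted to be group-separable.

\begin{Theorem}\label{Destr}
For the upward uncovered set, destructive control by deleting voters is NP-hard, and $\mathrm{W}[2]$-hard with respect to the number of deleted voters. No polynomial-time algorithm has ratio $n^{1-\varepsilon}$ for a constant $\varepsilon>0$, unless $\mathrm{P}=\mathrm{NP}$. None has ratio $n/g(n)$ for a function $g$ as in Theorem~\ref{Main}(b), unless $\mathrm{FPT}=\mathrm{W}[2]$.
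\end{Theorem}

\begin{proof}
We take the cell system and the number $L$ from the proof of Theorem~\ref{Main}(a) and put $M=2^L$. Then $|V|\le M$ and $2k+1<M/2$. We add two cells $Z_1$ and $Z_2$, each with two halves of size $M/2$ and with quota $M/2$. This preserves the cost $2k$, the bound $M$ on the width, solvability and strong unsolvability. The election of Theorem~\ref{Transfer} now satisfies $6M<n\le8M$. We insert a new alternative $z$. The $2M$ voters of $Z=Z_1\cup Z_2$ rank it first, and all other voters rank it immediately below $a^*$.

Let $X\subseteq N$ with $|N\setminus X|\le M/2$. We claim that in $X$ the alternative $z$ is dominated by $a^*$ and dominates every $b_j$ with $j\ge1$. The first part holds because $|X|>5M>2|Z|$. The voters who prefer $b_j$ to $z$ are those of $T_j\setminus Z$. If $T_j$ belongs to the fourth group, then $2|T_j|\le2M+2<|X|$, as required.

Otherwise $T_j$ comes from a test. Let $X_0$ consist of an arbitrary selection, both ladders and $w$. By (\ref{EqMargin}) and (\ref{EqForb}) we have $\mu_{X_0}(T_j)\le1$. Since $X_0$ omits $2k$ voters, it follows that $2|T_j|-n=\mu_N(T_j)\le2k+1$. No test involves both $Z_1$ and $Z_2$, so $T_j$ contains a half of one of them. Hence
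$$2|T_j\setminus Z|\le n+2k+1-M<n-M/2\le|X|,$$
which proves the claim.

By the claim, only $a^*$ can cover $z$ upward in $X$, and it does so iff no $b_j$ dominates $a^*$ in $X$. If the instance of \textsf{Hitting Set} is a yes-instance, $2k$ deletions therefore make $z$ covered. Otherwise $z$ stays uncovered under any deletion of at most $M/2$ voters, and $M/2>2k$ and $M/2\ge n/16$. This proves both hardness claims. The bounds on the ratio follow as in Theorem~\ref{Main}(a) and (b), with $32k$ in place of $2k$. \qed
\end{proof}

\section{Conclusion}\label{Sec6}

We have strengthened the NP-hardness theorem of \cite{BS} to conditional lower bounds that are matched by exhaustive search. For the uncovered set, the best ratio achievable in polynomial time is linear in the number of voters unless $\mathrm{FPT}=\mathrm{W}[2]$. Under SETH, the optimal exponent is now known for every constant ratio and for every fixed budget of at least two voters. These are worst-case statements. They apply to methods based on decision diagrams or integer programming as to any others, but they are compatible with the success of such methods on practical elections.

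Our results do not cover the top cycle (Smith set), which can contain dominated alternatives even if the dominance relation is transitive. We leave open whether control by deleting voters is hard for every rule that always selects from the top cycle. It would also be interesting to have exact exponents for the destructive problem.

\end{document}
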